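\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fin}{f_{\rm in}}
\newcommand{\fout}{f_{\rm out}}
\newcommand{\w}{\bm w}
\newcommand{\wh}{\widehat{\bm w}}
\newcommand{\z}{\bm z}
\newcommand{\p}{\bm p}
\newcommand{\la}{\bm\lambda}
\newcommand{\ps}{\bm\psi}
\newcommand{\te}{\bm\theta}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Rb}{\mathbf R}
\DeclareMathOperator*{\argmin}{argmin}

\title{Generalization Error of Non-Convex Generalized Linear Models\\ Trained by Stable Solvers}
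\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution gives an exact formula for the generalization error of a generalized linear model with correlated features and train-test mismatch. For non-convex problems in this model, the formula was proved for the output of one algorithm, multi-layer vector approximate message passing, assuming that it converges. We give a proof that does not refer to any algorithm. The state evolution equations hold for every Wasserstein limit of an estimator that (i) minimizes the objective on a ball of radius $\delta\sqrt N$ around itself and (ii) moves by $o(\sqrt N)$ under random rank-one changes of the data matrix. The loss is smooth, the regularizer is lower semicontinuous, neither has to be convex, and the minimizer need not be global. Condition (ii) is automatic for the limits of gradient descent, proximal gradient and Adam when they converge at a dimension-free rate. For global minimizers it holds unless a macroscopically different point comes within $O(1)$ of the minimum value.
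\end{abstract}

\section{Introduction}

When a training objective is not convex, the test error depends on which of its minimizers the solver returns. We study this dependence for generalized linear models (GLMs)
\[
 y=\phi_{\rm out}(\ip{\bm x,\w^0},d),
\]
with features $\bm x\in\R^p$, true weights $\w^0$ and noise $d$. The weights are fitted to $N$ samples by minimizing
\begin{equation}\label{eq:obj}
 \cL(\w)=\sum_{i=1}^N\fout\big(y_i,(\X\w)_i\big)+\sum_{j=1}^p\fin(w_j).
\end{equation}

Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher \cite{E} expressed the limiting test error through a fixed point of scalar equations, the \emph{state evolution} (SE). Their Theorem~1 describes the output of multi-layer vector approximate message passing (ML-VAMP). It assumes that this algorithm converges and that its proximal maps are Lipschitz. If $\cL$ has a single stationary point, the conclusion transfers to other solvers. A non-convex objective, however, may have exponentially many local minima. In a non-convex experiment, \cite{E} trained with Adam and still observed agreement with the SE. Their theorem does not cover this experiment. We give general conditions under which such agreement must occur.

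\paragraph{Summary of Contributions.}
Theorem~\ref{thm:main} shows that the SE equations, and with them the formula for the generalization error, describe every \emph{stable} estimator that is a \emph{wide} local minimizer of \eqref{eq:obj}. Stable means that a random rank-one change of $\X$ moves the estimate by a vanishing fraction of the scale $\sqrt N$. Wide means minimal on a ball of radius $\delta\sqrt N$, for some fixed $\delta>0$. We assume nothing about ML-VAMP, about the proximal maps, or about the solvability of the SE. The theorem has the following consequences.
\begin{enumerate}
\item[(i)] If a first-order solver converges to a wide local minimizer at a dimension-free rate, its generalization error is given by a fixed point of the SE (Corollary~\ref{cor:solver}).
\item[(ii)] The same holds for the minimizer of any strongly convex basin of radius $\delta\sqrt N$ that such a solver enters in a bounded number of steps (Corollary~\ref{cor:basin}).
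\item[(iii)] A Wasserstein limit of global minimizers can violate the SE only if there are points at distance of order $\sqrt N$ whose objective value is within $O(1)$ of the minimum (Corollary~\ref{cor:global}).
\item[(iv)] If $\cL$ grows quadratically around the minimizer, Lipschitz continuity of the proximal maps at the fixed point becomes a conclusion.
\end{enumerate}

\paragraph{Prior Work.}
For convex problems, exact asymptotics are available for correlated Gaussian features \cite{Lou} and, under various further conditions, for rotationally invariant matrices \cite{GAK,LS}.

For non-convex problems, Vilucchio et al.\ \cite{Vil} proved the replica-symmetric formula for the global minimum with isotropic features, assuming weak convexity and a replicon condition. Montanari and Saeed \cite{MS} control local minima through the Kac--Rice formula when the landscape is topologically trivial; see also \cite{MBB}. Parisi-type formulas are now known for the free energy of perceptron models \cite{OAI,CM}. They describe the global optimum, rather than the local minima reached by a given solver. Montanari and Zhou \cite{MZ} characterize the errors of a specially designed message passing algorithm. Liu, Adhikari and Pandit \cite{LAP} extend the SE of VAMP to discontinuous proximal maps, for the iterates of that algorithm.

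Two works are closest in spirit. Celentano, Cheng and Montanari \cite{CCM} treat gradient flow with i.i.d.\ designs and recover fixed point equations when the limiting dynamical equations converge exponentially fast. Huang and Sellke \cite{HS} show that stable algorithms fail to find well-conditioned local optima of spin glasses without an external field. Our theorem can be read as a counterpart in the presence of a signal: such optima may be found, but they solve the SE. To our knowledge this is new even for isotropic features.

\paragraph{The Cavity Method.}
Our proof is a zero-temperature form of the cavity method \cite{MPV,OW}, known in statistics as leave-one-out analysis \cite{EK}. The usual argument inverts the Hessian of $\cL$. We replace this step by a symmetry argument. We perturb each orthogonal factor of $\X$ along finitely many random directions. By stability and Gaussian concentration, rotating these directions among themselves, while keeping their projections on the unperturbed solution, does not change the minimum value. This use of concentration comes from Milman's proof of Dvoretzky's theorem \cite{Mil}. Minimality then forces the responses of the solution to lie on two lines, and the slopes of these lines are the precisions of ML-VAMP.

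\section{Generalization Error: System Model}\label{sec:model}

We use the model of \cite{E}. An array \emph{converges empirically} if the empirical law of its rows converges in the Wasserstein metric $W_2$.

\medskip\noindent\textbf{Large System Limit:}
$N\to\infty$ and $p/N\to\beta\in(0,\infty)$.

\medskip\noindent\textbf{True parameter:}
The deterministic vector $\w^0$ converges empirically to $W^0$, with $\E(W^0)^2>0$.

\medskip\noindent\textbf{Training data input:}
$\X=\mathbf U\,{\rm diag}(\bm s_{\rm tr})\V_0$, where $\mathbf U$ has i.i.d.\ $\mathcal N(0,1/p)$ entries and $\V_0$ is an independent Haar orthogonal matrix. We write $\mathbf U=\V_2\mathbf S_{\rm mp}\V_1$ with independent factors, where $\V_1,\V_2$ are Haar and $\mathbf S_{\rm mp}$ is rectangular diagonal. The only facts we use about $\mathbf S_{\rm mp}$ in the main theorem are that its diagonal converges empirically in probability to a nonzero limit and is bounded with probability tending to one.

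\medskip\noindent\textbf{Training data output:}
$y_i=\phi_{\rm out}((\X\w^0)_i,d_i)$, where $\bm d$ is independent of $\X$ and its factors and converges empirically to $D$.

\medskip\noindent\textbf{Test data:}
$\bm x_{\rm ts}$ is centered Gaussian with covariance $p^{-1}\V_0\T{\rm diag}(\bm s_{\rm ts}^2)\V_0$, and the test noise is an independent copy of $D$. The deterministic pair $(\bm s_{\rm tr},\bm s_{\rm ts})$ has uniformly bounded entries and converges empirically to $(S_{\rm tr},S_{\rm ts})$, with $\E S_{\rm tr}^2>0$.

\medskip\noindent\textbf{Generalization error:}
Fix a prediction rule $\phi$ and a test metric $f_{\rm ts}$, and put
\[
 \mathcal G(\mathbf M)=\E f_{\rm ts}\big(\phi_{\rm out}(Z_{\rm ts},D),\phi(\widehat Z_{\rm ts})\big),\qquad (Z_{\rm ts},\widehat Z_{\rm ts})\sim\mathcal N(0,\mathbf M)\text{ independent of }D .
\]
The test error of $\w$, averaged over the test sample, is $\mathcal E_{\rm ts}(\w)=\mathcal G(\mathbf M_N)$, where
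\begin{equation}\label{eq:MN}
 \mathbf M_N=\frac1p\,[\w^0\ \w]\T\V_0\T{\rm diag}(\bm s_{\rm ts}^2)\V_0\,[\w^0\ \w].
\end{equation}

An \emph{instance} consists of $(\V_0,\V_1,\V_2,\mathbf S_{\rm mp},\bm d)$ and an independent random seed. An \emph{estimator} is a measurable function of the instance.

\section{Learning GLMs via Stable Solvers}\label{sec:solvers}

\paragraph{Multi-Layer Representation.}
Put $\mathbf S_1={\rm diag}(\bm s_{\rm tr})$ and $\mathbf S_2=\mathbf S_{\rm mp}$, so that $\X=\V_2\mathbf S_2\V_1\mathbf S_1\V_0$ as in \cite{E}. \emph{Layer} $\ell\in\{0,1,2\}$ is the matrix $\V_\ell$, of size $n_\ell$. A weight vector $\w$ determines forward and backward vectors
\begin{equation}\label{eq:flow}
\begin{aligned}
 \z_0&=\w, & \p_\ell&=\V_\ell\z_\ell, & \z_{\ell+1}&=\mathbf S_{\ell+1}\p_\ell,\\
 \ps_2&=-\fout'(\bm y,\p_2), & \la_\ell&=\V_\ell\T\ps_\ell, & \ps_{\ell-1}&=\mathbf S_\ell\T\la_\ell .
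\end{aligned}
\end{equation}
Here $\fout'$ is the derivative in the second argument. Thus $-\ps_\ell$ is the gradient of the loss as a function of $\p_\ell$. The forward vectors of $\w^0$ are the \emph{true signals} $\z^0_\ell,\p^0_\ell$.

We arrange these vectors in four arrays, called \emph{nodes}. Node $r\in\{0,1,2,3\}$ contains the output side $(\p^0_{r-1},\p_{r-1},\ps_{r-1})$ of layer $r-1$ and the input side $(\z_r^0,\z_r,\la_r)$ of layer $r$, when these layers exist. In addition, node~1 contains $(\bm s_{\rm tr},\bm s_{\rm ts})$, node~2 the diagonal of $\mathbf S_2$, and node~3 the pair $(\bm d,\bm y)$. Node~2 has $\max(N,p)$ rows. Its shorter columns are padded with zeros, and a flag records which sides are present in each row. Statements about one side are always conditional on its presence.

Let $\nu_N(\w)$ be the quadruple of empirical laws of the rows. We write capital letters, such as $Z_\ell,\Lambda_\ell,P_\ell,\Psi_\ell,S_r,Y$, for the entries of a row drawn from a limiting law. The \emph{data part} of a row consists of the entries that do not depend on $\w$. Its limit is standard (see Lemma~\ref{lem:fo}): $Z_0^0=W^0$, the variable $P^0_{r-1}\sim\mathcal N(0,\E(Z^0_{r-1})^2)$ is independent of the singular values or noise at node $r$, and $Z^0_r=S_rP^0_{r-1}$ and $Y=\phi_{\rm out}(P_2^0,D)$.

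\paragraph{Fixed Points of the State Evolution.}
For precisions $\gamma^\pm_\ell\in(-\infty,\infty]$, define linear forms on $\R^2$ by
\[
 r^-_\ell(z,\lambda)=\gamma_\ell^-z+\lambda,\qquad r^+_\ell(z,\lambda)=\gamma^+_\ell z-\lambda .
\]
A form with infinite precision is read as $(z,\lambda)\mapsto z$.

\begin{definition}\label{def:se}
A quadruple $\nu$ of laws with finite second moments and the above data parts is a \emph{fixed point of the SE} if there are constants $\gamma_\ell^\pm$, $m_\ell^\pm\in\R$ and $\tau_\ell^\pm\ge0$, with $\gamma_\ell^++\gamma_\ell^-\ge0$, such that:
\begin{enumerate}
\item[(SE1)] The fields $R_\ell^-=r_\ell^-(Z_\ell,\Lambda_\ell)$ and $R_\ell^+=r_\ell^+(P_\ell,\Psi_\ell)$ satisfy
\[
 R^-_\ell=m^-_\ell Z^0_\ell+G_\ell^-,\qquad R^+_\ell=m^+_\ell P^0_\ell+G_\ell^+,\qquad G^\pm_\ell\sim\mathcal N(0,\tau^\pm_\ell).
\]
The Gaussians at a node are independent of each other and of its data part.
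\item[(SE2)] $Z_r=S_rP_{r-1}$ and $\Psi_{r-1}=S_r\Lambda_r$ for $r=1,2$.
\item[(SE3)] $\Lambda_0$ is a Fr\'echet subgradient of $\fin$ at $Z_0$, and $\Psi_2=-\fout'(Y,P_2)$. Whenever the precision involved is finite,
\[
 Z_0\in\argmin_{t}\Big\{\fin(t)+\frac{\gamma_0^-}2t^2-R_0^-t\Big\},\qquad
 P_2\in\argmin_{t}\Big\{\fout(Y,t)+\frac{\gamma_2^+}2t^2-R_2^+t\Big\}.
\]
\item[(SE4)] $(Z^0_\ell,Z_\ell,\Lambda_\ell)$ and $(P^0_\ell,P_\ell,\Psi_\ell)$ have the same matrix of second moments, and $\E[G_\ell^-\,r_\ell^+(Z_\ell,\Lambda_\ell)]=0$.
\end{enumerate}
The fixed point is \emph{regular} if every $\gamma_\ell^-$ is finite, every $\gamma_\ell^++\gamma_\ell^-$ is positive, and there is $c>0$ such that the objectives in (SE3) exceed their minima by at least $c(t-Z_0)^2$ and $c(t-P_2)^2$, respectively.
\end{definition}

These are the fixed point equations of ML-VAMP, with each message multiplied by its precision. To see this, suppose the precisions are finite and the variances are positive. Then (SE3) gives the two proximal denoisers, and (SE1) and (SE2) give the linear denoisers
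\begin{equation}\label{eq:lin}
 (\gamma^+_{r-1}+S_r^2\gamma_r^-)\,P_{r-1}=R^+_{r-1}+S_rR_r^- .
\end{equation}
The equality of moments gives the updates of $m_\ell^\pm$ and $\tau_\ell^\pm$. The last condition in (SE4) becomes
\[
 \frac{\E[G_\ell^-Z_\ell]}{\tau_\ell^-}=\frac1{\gamma_\ell^++\gamma_\ell^-}=\frac{\E[G_\ell^+P_\ell]}{\tau_\ell^+},
\]
which by Stein's lemma is the pair of precision updates. Jumps of a denoiser are included, as in \cite{LAP}. If exactly one of $\tau_\ell^\pm$ vanishes, as in layer~0 with a ridge penalty, the precision of the other field merely rescales its equation.

In \cite{E} the coefficient $m_\ell^-$ is set equal to $\gamma_\ell^-$. We leave it free, following \cite{TK,GAK}. This is needed for mismatched losses: if $\bm y=2\X\w^0$ and $\X$ has full column rank, least squares returns $2\w^0$.

\paragraph{Stable Estimators and Wide Minimizers.}
Let $\Pi_\ell$ be the orthogonal projection onto $(\z_\ell^0)^\perp$, and let $\mathbf H(\bm v)=\mathbf I-2\bm v\bm v\T/\|\bm v\|^2$. Given the instance, draw $\te\sim\mathcal N(0,\Pi_\ell/n_\ell)$ and an independent uniform index $j\le n_\ell$. A \emph{move} replaces $\V_\ell$ by $\V_\ell\mathbf H(\bm v)$, where $\bm v$ is one of
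\begin{equation}\label{eq:moves}
 \te,\qquad \te-\Pi_\ell\bm e_j,\qquad \te-\Pi_\ell\V_\ell\T\bm e_j .
\end{equation}
A move changes $\X$ by a matrix of rank at most one. It preserves the labels and the law of the instance. For example, the third move in layer~2 essentially replaces the features of one sample by a random combination of all samples. The following is therefore a weak form of replace-one stability \cite{BE}.

\begin{definition}
An estimator $\wh$ is \emph{stable} if $\|\wh\|=O_P(\sqrt N)$ and each of the nine moves changes it by $o_P(\sqrt N)$.
\end{definition}

\begin{definition}
Let $\delta>0$ and $\kappa\ge0$. A point $\wh$ is a \emph{$(\delta,\kappa)$-wide local minimizer} if $\cL(\wh)<\infty$ and
\[
 \cL(\w)\ge\cL(\wh)+\kappa\|\w-\wh\|^2\qquad\text{whenever }\|\w-\wh\|\le\delta\sqrt N .
\]
\end{definition}

\paragraph{First-Order Solvers.}
A \emph{first-order solver} is an iteration
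\[
\begin{aligned}
 \w^{(k)}&=\chi_k\big(\X\T\bm u^{(0)},\dots,\X\T\bm u^{(k-1)};\w^0,\bm\zeta\big),\\
 \bm u^{(k)}&=\chi'_k\big(\X\w^{(0)},\dots,\X\w^{(k)};\bm y,\bm\zeta'\big).
\end{aligned}
\]
The seeds $\bm\zeta,\bm\zeta'$ have i.i.d.\ rows of finite variance, and each step uses finitely many of their columns. The maps $\chi_k,\chi_k'$ act row by row and do not depend on $N$. They are continuous, grow at most linearly, and are Lipschitz in the arguments before the semicolon, uniformly in the others. The argument $\w^0$ allows an informed start. The class includes gradient descent, proximal gradient with a Lipschitz proximal map, momentum methods, and Adam with a positive offset in its denominator. Batches may be full or of proportional size.

\section{Main Result}\label{sec:main}

The first assumption concerns the functions that define the problem, and the second concerns the estimator.

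\begin{assumption}\label{as:reg}
The labels lie in a closed set $\mathcal Y\subseteq\R$, and for some $K<\infty$:
\begin{enumerate}
\item[(a)] $\fout'(y,t)$ is continuous on $\mathcal Y\times\R$ and $K$-Lipschitz in $t$, and $|\fout'(y,0)|\le K(1+|y|)$.
\item[(b)] $\fin:\R\to(-\infty,\infty]$ is lower semicontinuous.
\item[(c)] $|\phi_{\rm out}(t,d)|\le K(1+|t|+|d|)$, and $\phi_{\rm out}$ is continuous almost everywhere for the product of Lebesgue measure and the law of $D$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:est}
The estimator $\wh$ is stable. There are $\delta>0$, $\kappa\ge0$ and events $E_N$, determined by the instance and with $\liminf\PP(E_N)>0$, on which $\wh$ is a $(\delta,\kappa)$-wide local minimizer.
\end{assumption}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let Assumptions~\ref{as:reg} and~\ref{as:est} hold. Suppose that along a subsequence, conditionally on $E_N$, the laws $\nu_N(\wh)$ converge in distribution in $W_2$ to a possibly random limit $\nu$. Then:
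\begin{enumerate}
\item[(a)] Almost surely $\nu$ is a fixed point of the SE. It is regular if $\kappa>0$.
\item[(b)] The limiting empirical law of $(\w^0,\wh)$ is that of $(W^0,\widehat W)$, where $\widehat W=Z_0$. If $\gamma_0^-$ is finite, then
\[
 \widehat W\in\argmin_t\Big\{\fin(t)+\frac{\gamma_0^-}{2}t^2-(m_0^-W^0+G_0^-)\,t\Big\},
\]
with $G_0^-\sim\mathcal N(0,\tau_0^-)$ independent of $W^0$. If $\kappa>0$, this minimizer is unique and is a Lipschitz function of $m_0^-W^0+G_0^-$.
\item[(c)] Let
\[
 \mathbf M=\E_\nu\,S_{\rm ts}^2\begin{bmatrix}(P_0^0)^2&P_0^0P_0\\P_0^0P_0&(P_0)^2\end{bmatrix}.
\]
If $\mathcal G$ is almost surely continuous at $\mathbf M$, then $\mathcal E_{\rm ts}(\wh)$ converges in distribution to $\mathcal G(\mathbf M)$ along the same subsequence, conditionally on $E_N$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:moves}--\ref{app:proof}. Part (a) is the substance. In part (b), a positive precision gives $\widehat W={\rm prox}_{\fin/\gamma_0^-}(R_0^-/\gamma_0^-)$. In part (c), if the precisions are finite and the denominator below is nonzero, \eqref{eq:lin} gives
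\[
 P_0=\frac{(m_0^++S_{\rm tr}^2m_1^-)P_0^0+G_0^++S_{\rm tr}G_1^-}{\gamma_0^++S_{\rm tr}^2\gamma_1^-}.
\]
The function $\mathcal G$ is continuous for the pseudo-Lipschitz test metrics of \cite{E}.

Convergent subsequences exist whenever the squared entries of the vectors \eqref{eq:flow} are uniformly integrable in probability. For first-order solvers this is automatic, and the limit is deterministic.

\begin{corollary}[Convergent solvers]\label{cor:solver}
Let Assumption~\ref{as:reg} hold and let $\w^{(k)}$ be a first-order solver. Suppose that on events $E_N$ with $\liminf\PP(E_N)>0$, an estimator $\w^*$ is a $(\delta,\kappa)$-wide local minimizer, and that for every $\varepsilon>0$,
\begin{equation}\label{eq:conv}
 \lim_{k\to\infty}\limsup_{N\to\infty}\PP\big(E_N\cap\{\|\w^{(k)}-\w^*\|^2>\varepsilon N\}\big)=0 .
\end{equation}
Then there is a deterministic fixed point $\nu$ of the SE, regular if $\kappa>0$, such that $\nu_N(\w^*)\to\nu$ in probability conditionally on $E_N$. Parts (b) and (c) of Theorem~\ref{thm:main} hold for $\w^*$ along the full sequence.
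\end{corollary}

Condition \eqref{eq:conv} is the convergence that \cite{E} requires of ML-VAMP, now required of a solver of one's choice. It can be dropped in a strongly convex basin.

\begin{corollary}[Strongly convex basins]\label{cor:basin}
Let Assumption~\ref{as:reg} hold, with $\fin=f_1+f_2$, where $f_1$ is convex and $f_2$ has a Lipschitz derivative. Let $\cL_{\rm sm}$ be $\cL$ without the terms $f_1$. Fix $k_0$ and $\delta,\kappa>0$. Suppose that on events $E_N$ with $\liminf\PP(E_N)>0$, the objective has a local minimizer $\w^*$ of finite value, $\cL_{\rm sm}$ is $2\kappa$-strongly convex on the ball of radius $\delta\sqrt N$ around $\w^*$, and this ball contains iterate $k_0$ of a given first-order solver. Then the conclusion of Corollary~\ref{cor:solver} holds for $\w^*$, with a regular fixed point.
\end{corollary}

\begin{corollary}[Global minimizers]\label{cor:global}
Let Assumption~\ref{as:reg} hold, and let $\wh$ be a global minimizer of finite value with $\|\wh\|=O_P(\sqrt N)$. Suppose that for every constant $C$,
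\[
 \sup\{\|\w-\wh\|:\ \cL(\w)\le\cL(\wh)+C\}=o_P(\sqrt N).
\]
Then $\wh$ is stable, so every subsequential $W_2$ limit of $\nu_N(\wh)$ is a fixed point of the SE.
\end{corollary}

Appendix~\ref{app:special} proves the corollaries. It also verifies all hypotheses for a non-convex robust regression problem and gives an impossibility result for $\ell_q$ penalties with $q<1$.

\paragraph{Remarks on Assumptions.}
Width cannot be replaced by ordinary strict local minimality. Take least squares with Gaussian noise and centered $W^0$, and let $\fin$ be $0$ on $\{\pm1\}$ and $\infty$ elsewhere. The constant estimator $\bm 1$ is stable and is a strict local minimizer. Conditions (SE1) and (SE3) would force $\Lambda_0$ to be constant, whereas $\X\T(\bm y-\X\bm1)$ has a nondegenerate Gaussian component.

Our theorem does not contain that of \cite{E}. We need a smooth loss, which excludes the hinge loss, and we do not prove that limits of ML-VAMP are wide minimizers of non-convex problems. We also do not claim that solvers always converge, or say which fixed point is reached when there are several.

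When $\kappa=0$ the fixed point may be degenerate. If $Z^0_\ell,Z_\ell,\Lambda_\ell$ are linearly independent, then $\tau_\ell^\pm>0$ and the two forms $r^\pm_\ell$ are linearly independent. Otherwise both variances may vanish, and the equations of that layer then say little. Some such exception is unavoidable, since every interpolator minimizes an unregularized over-parameterized least squares objective.

\section{Conclusions}

The SE formula for the generalization error follows from two properties of an estimate: minimality on a macroscopic ball and insensitivity to random rank-one changes of the data. It therefore applies to the wide local minima of non-convex GLMs that standard first-order solvers reach at a dimension-free rate, with correlated features and train-test mismatch. Non-smooth losses remain open, as does the converse question of which fixed points correspond to wide local minimizers.

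\appendix

\section{Empirical Convergence of First-Order Solvers}\label{app:fo}

With probability tending to one, all singular values are below a fixed constant. We use this without further mention. On that event the vectors \eqref{eq:flow} are Lipschitz functions of $\w$, and the loss has a Lipschitz gradient as a function of each $\p_\ell$, with constants independent of $N$.

The next lemma is standard. Its proof uses the conditioning technique of \cite{Bol,RSF} and the perturbation argument of \cite{BMN}.

\begin{lemma}\label{lem:fo}
Fix finitely many iterates of a first-order solver. At each node, the data part and the vectors \eqref{eq:flow} of these iterates jointly converge empirically, in probability, to a deterministic limit. The data parts have the laws stated in Section~\ref{sec:solvers}.
\end{lemma}

\begin{proof}
Write the computation as a sequence of row-wise operations and products with the matrices $\V_\ell$ and $\V_\ell\T$, beginning with the true signals. Add independent $\mathcal N(0,\varepsilon^2\mathbf I)$ noise to the input of every later product.

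We argue by induction. Suppose that the vectors computed so far converge jointly at each node. Suppose also that the past products with $\V=\V_\ell$ and $\V\T$ amount to a constraint $\V\mathbf A=\mathbf B$, where $\mathbf A\T\mathbf A/n_\ell$ has a positive definite limit. Given the past, $\V$ is uniform subject to this constraint. For the next input $\bm q$,
\[
 \V\bm q=\mathbf B(\mathbf A\T\mathbf A)^{-1}\mathbf A\T\bm q+{\rm dist}(\bm q,{\rm range}\,\mathbf A)\,\bm v,
\]
where $\bm v$ is uniform on the unit sphere of $({\rm range}\,\mathbf B)^\perp$. The coefficients in the first term converge. The second term can be written as $\sigma\bm g+o_P(\sqrt N)$, with $\bm g$ a fresh standard Gaussian vector and $\sigma$ a positive constant. Indeed $\sigma^2=\E(Z^0_\ell)^2$ for the true signal, and $\sigma\ge\varepsilon$ afterwards. So both induction hypotheses persist. Products with $\V\T$ are symmetric. Row-wise operations are almost everywhere continuous with linear growth, so they preserve $W_2$ convergence.

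By the Lipschitz assumptions, the noisy and noiseless vectors differ by at most $C\varepsilon\sqrt N$ with probability tending to one. Let $\varepsilon\to0$ and use the completeness of $W_2$.
\end{proof}

\section{Moves and Ports}\label{app:moves}

Let $\mathcal F$ be generated by the true signals, the singular values, the noise and the seed. Let $\Pi'_\ell$ be the orthogonal projection onto $(\p^0_\ell)^\perp$. The \emph{direction} of a move is $(j,\te)$ for the first two moves in \eqref{eq:moves}, and $(j,\V_\ell\te)$ for the third.

\begin{lemma}\label{lem:move}
Let $\V'$ be obtained from $\V=\V_\ell$ by a move.
\begin{enumerate}
\item[(a)] The two instances are exchangeable. Given $\mathcal F$, each is independent of the direction.
\item[(b)] If $\bm x,\bm x'$ are functions of the original instance with norm $O_P(\sqrt N)$, then $\|(\V'-\V)\bm x\|$, $\|(\V'-\V)\T\bm x'\|$ and $\ip{\bm x',(\V'-\V)\bm x}$ are $O_P(1)$.
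\item[(c)] For a stable estimator, all vectors \eqref{eq:flow} change by $o_P(\sqrt N)$. Every fixed iterate of a first-order solver is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal F$, the matrices $\V_\ell$ are independent and uniform subject to $\V_\ell\z^0_\ell=\p^0_\ell$. This law is invariant under right multiplication by a reflection fixing $\z^0_\ell$, and under left multiplication by a reflection fixing $\p^0_\ell$. The first two moves are of the former kind. The third is $\mathbf H(\V\te-\Pi'_\ell\bm e_j)\V$, where $\V\te\sim\mathcal N(0,\Pi_\ell'/n_\ell)$ is independent of the instance given $\mathcal F$. Since reflections are involutions, (a) follows.

Given the instance, $\ip{\te,\bm x}$, $(\Pi_\ell\bm x)_j$ and $(\V\Pi_\ell\bm x)_j$ have mean square at most $\|\bm x\|^2/n_\ell$. Hence $\ip{\bm v,\bm x}$ and $\ip{\bm v,\V\T\bm x'}$ are $O_P(1)$. Also $\|\bm v\|^2$ tends to $1$ or $2$. This gives (b).

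Part (c) follows from (b) by induction along \eqref{eq:flow}, and along the iterations, using $\V'\z'-\V\z=\V'(\z'-\z)+(\V'-\V)\z$.
\end{proof}

\paragraph{The perturbation.}
Start from an instance, called the \emph{base}. A \emph{group} consists of a uniform row index $j_r$ for each node $r$ and five vectors $\te^1,\dots,\te^5\sim\mathcal N(0,\Pi_\ell/n_\ell)$ for each layer $\ell$, all drawn independently. The $\te^i$ are the \emph{Gaussian ports} of the layer. Its \emph{coordinate ports} are
\[
 \bm e^-=\Pi_\ell\bm e_{j_\ell},\qquad \bm e^+=\Pi_\ell\V_\ell\T\bm e_{j_{\ell+1}} .
\]
We permute the ports by
\[
 \pi=(\bm e^-\ \te^1)\,(\bm e^+\ \te^2)\,(\te^3\ \te^4\ \te^5).
\]
If the sampled row of node~2 lacks a side, the corresponding transposition and its two ports are omitted.

Take $k$ independent groups. Let $\Rb_\ell$ be the product of the $k$ reflections $\mathbf H(\te^2-\bm e^+)$, multiplied on the right by the $k$ matrices $\mathbf H(\te^1-\bm e^-)\mathbf H(\te^3-\te^4)\mathbf H(\te^4-\te^5)$. The \emph{new instance} has matrices $\V_\ell\Rb_\ell$. Finally, renumber the groups at random, so that they are exchangeable.

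The new instance arises from the base by at most $12k$ moves. As in Lemma~\ref{lem:move}(a), it has the original law, and given $\mathcal F$ it is independent of all the indices and all the vectors $\te^1,\V_\ell\te^2,\te^3,\te^4,\te^5$. The same holds for every intermediate instance. By Lemma~\ref{lem:move}(c), the vectors \eqref{eq:flow} of $\wh$ in the new and base instances differ by $o_P(\sqrt N)$.

\paragraph{Port variables.}
Fix a layer and drop its index. Let $\z,\la$ be the vectors of $\wh$ in the new instance, and $\bar\z,\bar\la$ those in the base. For a port $u$, define its input and output
\[
 \xi_u=(x_u,x_u')=(\ip{u,\z},\ip{u,\la}),\qquad
 \tilde\xi_u=(\tilde x_u,\tilde x_u')=(\ip{u,\Rb\z},\ip{u,\Rb\la}).
\]
For a Gaussian port, define also the cavity field and the \emph{response}
\[
 \omega_u=(\ip{u,\bar\z},\ip{u,\bar\la}),\qquad
 \Delta_u=(\xi_u-\omega_u,\ \tilde\xi_u-\omega_u)=:(a_u,a'_u,b_u,b'_u)\in\R^4 .
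\]

The Gram matrix of the ports tends to the identity in probability. For the pair $\bm e^-,\bm e^+$, this holds because their inner product is a uniformly chosen entry of $\V\Pi$. Expanding the product of reflections gives
\begin{equation}\label{eq:R}
 \Rb=\mathbf I+\sum_{u,v}\big(1_{\{v=\pi u\}}-1_{\{v=u\}}+\epsilon_{vu}\big)\,vu\T ,
\end{equation}
where the $\epsilon_{vu}$ are continuous functions of the Gram matrix that vanish at the identity. Hence $\tilde\xi_{\pi u}=\xi_u+o_P(1)\max_v\|\xi_v\|$. By independence, the outputs at $\bm e^+,\te^2$ are $O_P(1)$, and so are the inputs at the other five ports. It follows that all port variables are $O_P(1)$.

\paragraph{The limiting array.}
In the new instance, let $\iota_N$ be the indicator of $E_N$, and let $\Gamma_N$ collect the normalized Gram matrices of $(\z^0_\ell,\z_\ell,\la_\ell)$. Consider $(\iota_N,\nu_N,\Gamma_N)$, with the weak topology for $\nu_N$, together with the sampled rows and the port variables. This collection is tight. Within the subsequence of Theorem~\ref{thm:main}, extract a limit in distribution for each $k$. Then extract a limit as $k\to\infty$.

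We obtain $(\iota,\nu,\Gamma)$ and an infinite exchangeable sequence of groups. Conditionally on $\iota=1$, the law of $\nu$ is that in the theorem. On this event the second moments of $\nu$ on both sides of each layer are given by $\Gamma$, because the convergence there is in $W_2$.

Let $h_\ell\in\R^2$ be the coefficients, computed from $\Gamma$, of the regression of $(\z_\ell,\la_\ell)$ on $\z_\ell^0$. Let $Q_\ell$ be the $2\times2$ second-moment matrix of the residuals. The limit has three properties.
\begin{enumerate}
\item[(P1)] Given $(\iota,\nu,\Gamma)$, the sampled rows and the vectors $\xi_{\te^1},\tilde\xi_{\te^2},\xi_{\te^3},\xi_{\te^4},\xi_{\te^5}$ of all groups and layers are independent. The rows have the laws in $\nu$, and the vectors have law $\mathcal N(0,Q_\ell)$. In terms of the sampled rows,
\[
 \xi_{\bm e^-}=(Z_\ell,\Lambda_\ell)-Z^0_\ell h_\ell,\qquad \tilde\xi_{\bm e^+}=(P_\ell,\Psi_\ell)-P^0_\ell h_\ell .
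\]
\item[(P2)] Given $\Gamma$, the data parts of the sampled rows and all the $\omega_u$ are independent, and $\omega_u\sim\mathcal N(0,Q_\ell)$.
\item[(P3)] $\tilde\xi_{\pi u}=\xi_u$ for every port.
\end{enumerate}
Property (P1) holds because the directions are independent of the new instance given $\mathcal F$. Property (P2) holds because they are also independent of the base given $\mathcal F$, and the Gram matrices of the base are $\Gamma_N+o_P(1)$. We use these independence properties only through the strong law of large numbers over the groups. Its conclusions remain valid on $\{\iota=1\}$.

\section{A Variational Inequality for the Responses}\label{app:ineq}

Fix a layer and a finite set $J$ of its Gaussian ports. Let $\Delta$ be the matrix with rows $\Delta_u$, $u\in J$, and columns $a,a',b,b'$. A \emph{variation} is a matrix $\dot\Delta$ of the same shape, with columns $\dot a,\dot a',\dot b,\dot b'$. Dotted variables are zero at all other ports, except that we allow one of the following modifications.
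\begin{itemize}
\item If $\ell=0$, choose one port $\bm e^-$, with sampled entries $(Z,\Lambda)$, and a point $\tilde w$ with $\fin(\tilde w)<\infty$. Set
\[
 \dot a_{\bm e^-}=\tilde w-Z,\qquad B=\fin(\tilde w)-\fin(Z)-\Lambda(\tilde w-Z).
\]
\item If $\ell=2$, choose one port $\bm e^+$, with sampled entries $(Y,P,\Psi)$, and a number $\sigma$. Set
\[
 \dot b_{\bm e^+}=\sigma,\qquad B=\fout(Y,P+\sigma)-\fout(Y,P)+\Psi\sigma .
\]
\end{itemize}
Unless defined by a modification, $B=0$ and $\sigma=0$. The \emph{residual} $\rho\ge0$ is given by $\rho^2=\sum_u(\dot a_u-\dot b_{\pi u})^2$. Sums over $u$ and norms run over all ports, and dot products run over $J$.

\begin{lemma}\label{lem:ineq}
There are constants $c,C>0$ such that, almost surely on $\{\iota=1\}$, the following holds for every layer, every $J$, every orthogonal matrix $O$ and every modification. With $\dot\Delta=O\Delta-\Delta$,
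\begin{equation}\label{eq:ineq}
 c\kappa\big(\|\dot a\|^2+\|\dot b'\|^2\big)\le B-\dot a\cdot a'-\dot b'\cdot b-\sum_u\dot a_u\dot b'_{\pi u}+C(\rho^2+|\sigma|\rho).
\end{equation}
\end{lemma}

\begin{proof}
Since $\fin$ is lower semicontinuous, \eqref{eq:ineq} is a closed condition on the variables of finitely many groups. It therefore suffices to prove it for fixed $k$, with constants independent of $k$. Consider the limiting law of the indicator, the sampled rows and the port variables. Fix a point $\Xi$ of its support with $\iota=1$. Fix also $J$, $O$, a modification and $\varepsilon>0$. We write $\approx$ and $\lesssim$ for relations that hold up to an error that vanishes when $N\to\infty$ and then $\varepsilon\to0$.

\smallskip\noindent\emph{Step 1: two instances.}
Write each port $u\in J$ as $u^\parallel+u^\perp$, where $u^\parallel$ is its projection onto ${\rm span}(\Pi\bar\z,\Pi\bar\la)$. Let $A_N$ be the event that:
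\begin{itemize}
\item $\iota_N=1$, and the sampled rows and port variables are within $\varepsilon$ of $\Xi$;
\item the Gram matrix of the ports is within $\eta_N$ of the identity;
\item the vectors \eqref{eq:flow} of the new and base instances are within $\eta_N\sqrt N$ of each other;
\item $\|u^\parallel\|\le(\eta_NN)^{-1/2}$ for $u\in J$.
\end{itemize}
If $\eta_N\to0$ slowly enough, then $\liminf\PP(A_N)>0$.

Let $\Theta$ be the matrix with rows $u^\perp$, $u\in J$. By Fubini's theorem, we can fix all other randomness, including the $u^\parallel$, so that the set $A$ of those $\Theta$ for which $A_N$ holds has probability at least some $c_0>0$. Conditionally, the rows of $\Theta$ are i.i.d.\ isotropic Gaussian vectors on a subspace, with variance $1/n_\ell$ in each direction. In particular, $O\Theta$ has the same law as $\Theta$.

Let $\mathcal V(\Theta)$ be the value $\cL(\wh)$ in the new instance. Let $A_-$ and $A_+$ be the parts of $A$ on which $\mathcal V$ is at most and at least a median of $\mathcal V$ on $A$. Both $OA_-$ and $A_+$ have probability at least $c_0/2$. By Gaussian concentration, their distance is $O(N^{-1/2})$. So there are $\Theta,\Theta^*\in A$ with
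\begin{equation}\label{eq:pair}
 \|\Theta^*-O\Theta\|_F=O(N^{-1/2}),\qquad \mathcal V(\Theta^*)\ge\mathcal V(\Theta).
\end{equation}
We mark the quantities of the second instance with a star. The two instances differ only in the chosen layer. Let $\w^\dagger$ be $\wh$, with the sampled entry replaced by $\tilde w$ under the first modification. Let $\z^\dagger$ be its input to the chosen layer. We use $\w^\dagger$ as a test point for $\cL^*$.

\smallskip\noindent\emph{Step 2: projections on the starred ports.}
By \eqref{eq:R}, the vectors $\Rb\z-\z$ and $\Rb\la-\la$ are bounded. So each $\bm x\in\{\z,\Rb\z,\Rb\la\}$ is within $\eta_N\sqrt N+O(1)$ of the corresponding $\bar{\bm x}\in\{\bar\z,\bar\la\}$. For $u\in J$, we have $\ip{u^\parallel,\bm x}=\ip{u,\bar{\bm x}}+o(1)$. By \eqref{eq:pair},
\[
 \ip{u^{*\perp},\bm x}=\ip{u^{*\perp},\bm x-\bar{\bm x}}=\sum_{v\in J}O_{uv}\ip{v^\perp,\bm x}+o(1).
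\]
Thus the cavity fields are unchanged and the responses are rotated by $O$. Also $\|\bm e_j-\Pi\bm e_j\|$ and $\|\bm e_j-\Pi'\bm e_j\|$ are $o(1)$ at the respective sampled indices. Hence for every port,
\begin{equation}\label{eq:proj}
 \ip{u^*,\z^\dagger}\approx x_u+\dot a_u,\qquad
 \ip{u^*,\Rb\z}\approx\tilde x_u+\dot b_u1_{\{u\in J\}},\qquad
 \ip{u^*,\Rb\la}\approx\tilde x'_u+\dot b'_u .
\end{equation}

\smallskip\noindent\emph{Step 3: upper bound on $\cL^*(\w^\dagger)$.}
Put $\bm q=\Rb^*\z^\dagger-\Rb\z$. The output of the layer changes by $\V\bm q$, and $\ip{\ps,\V\bm q}=\ip{\Rb\la,\bm q}$. By \eqref{eq:R}, \eqref{eq:proj} and (P3),
\[
\begin{aligned}
 \ip{\Rb\la,\bm q}\approx{}&\ip{\Rb\la,\z^\dagger-\z}+\sum_u\dot a_u(x'_u-\tilde x'_u)\\
 &+\sum_u\dot b'_u(\tilde x_u-x_u)+\sum_u\dot a_u(\dot b'_{\pi u}-\dot b'_u).
\end{aligned}
\]
Since $\la-\Rb\la$ lies in the range of $\Pi$, the first term and the summand $u=\bm e^-$ of the first sum together give $\Lambda\dot a_{\bm e^-}$. For $u\in J$ we have $\xi_u-\tilde\xi_u=(a_u-b_u,a'_u-b'_u)$. Since $O$ preserves $a\cdot b'$, we also have $\dot a\cdot b'+\dot b'\cdot a+\dot a\cdot\dot b'=0$. Therefore
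\begin{equation}\label{eq:linear}
 \ip{\ps,\V\bm q}\approx\Lambda\dot a_{\bm e^-}+\dot a\cdot a'+\dot b'\cdot b+\sum_u\dot a_u\dot b'_{\pi u},
\end{equation}
where the first term is present only under the first modification.

By \eqref{eq:pair}, every unstarred port is within $o(1)$ of the span of the starred ports. By \eqref{eq:R}, so is $\bm q$. Its coordinate along $(\pi u)^*$ is $\approx\dot a_u-\dot b_{\pi u}1_{\{\pi u\in J\}}$. It follows that
\begin{equation}\label{eq:res}
 \|\V\bm q-\sigma\bm e_j\|\approx\rho ,
\end{equation}
where $j$ is the index of the second modification, if any.

Now change the output of the layer first by $\sigma\bm e_j$ and then by $\V\bm q-\sigma\bm e_j$. The first step affects one summand of the loss and changes its gradient by at most $K|\sigma|$. For the second step, use the Lipschitz bound on the gradient. With \eqref{eq:linear} and \eqref{eq:res}, this gives
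\begin{equation}\label{eq:upper}
 \cL^*(\w^\dagger)-\cL(\wh)\lesssim B-\dot a\cdot a'-\dot b'\cdot b-\sum_u\dot a_u\dot b'_{\pi u}+C(\rho^2+|\sigma|\rho).
\end{equation}
Lower semicontinuity of $\fin$ allows $B$ to be evaluated at $\Xi$.

\smallskip\noindent\emph{Step 4: lower bound.}
Both $\w^\dagger$ and $\wh^*$ are within $o(\sqrt N)$ of the base estimate. By wide minimality of $\wh^*$ and \eqref{eq:pair},
\begin{equation}\label{eq:lower}
 \cL^*(\w^\dagger)-\cL(\wh)\ge\kappa\|\w^\dagger-\wh^*\|^2 .
\end{equation}
The port variables of both instances are within $\varepsilon$ of $\Xi$. So \eqref{eq:proj} gives
\[
 \dot a_u\approx\ip{u^*,\z^\dagger-\z^*},\qquad \dot b'_u\approx\ip{\V u^*,\ps-\ps^*}.
\]
Moreover, $\|\z^\dagger-\z^*\|\le C\|\w^\dagger-\wh^*\|$ and $\|\ps-\ps^*\|\le C(\|\bm q\|+\|\z^\dagger-\z^*\|)$. Finally, $\|\bm q\|\lesssim\rho+|\sigma|\le2\rho+\|\dot a\|$. Since the ports are nearly orthonormal, we obtain
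\[
 \|\dot a\|^2+\|\dot b'\|^2\lesssim C\big(\|\w^\dagger-\wh^*\|^2+\rho^2\big).
\]
Together with \eqref{eq:upper} and \eqref{eq:lower}, this proves \eqref{eq:ineq}. The constants depend only on $K$, $\kappa$ and the bound on the singular values.
\end{proof}

\section{Structure of the Responses}\label{app:struct}

We work on $\{\iota=1\}$ and fix a layer. Let $\cD\subseteq\R^2\times\R^2$ be the span of the responses $\Delta_u$ over all groups. Let $\cD^{\rm in}$ and $\cD^{\rm out}$ be its projections onto the two factors.

\begin{lemma}\label{lem:lines}
Almost surely $\cD=\cD^{\rm in}\times\cD^{\rm out}$, and each factor has dimension at most one.
\end{lemma}

\begin{proof}
Apply \eqref{eq:ineq} without modification, with $J=\{u,v\}$ and $O$ a rotation by a small angle of either sign. The right side is nonnegative and vanishes at angle zero, so its first-order term vanishes:
\begin{equation}\label{eq:iso}
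 a_ua'_v-a_va'_u=b_ub'_v-b_vb'_u .
\end{equation}
By bilinearity, this identity holds for any two elements of $\cD$.

Suppose $\cD$ contains $(0,g)$ with $g\neq0$. Then \eqref{eq:iso} shows that $\cD^{\rm out}=\R g$.

Otherwise there is a $2\times2$ matrix $T$ with $\tilde\xi_u-\omega_u=T(\xi_u-\omega_u)$ for every Gaussian port. Write $\xi_i,\omega_i$ for the variables at $\te^i$. By (P3), in every group,
\[
 (I-T)\omega_3=\xi_5-T\xi_3,\qquad (I-T)\omega_4=\xi_3-T\xi_4 .
\]
Multiply the first equation by the transpose of the second and average over the groups. By (P1) and (P2), the result is $0=-TQ$. All the $\xi_u$ and $\omega_u$ lie in the range of $Q$, since each is drawn from a law with second-moment matrix $Q$. Hence $\cD^{\rm out}=\{0\}$.

In both cases $\dim\cD^{\rm out}\le1$ and $\{0\}\times\cD^{\rm out}\subseteq\cD$. The same argument applies with inputs and outputs exchanged. In its second case one uses $(I-T)\omega_4=\xi_4-T\xi_3$ and $(I-T)\omega_3=\xi_3-T\xi_5$.
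\end{proof}

Because there are infinitely many groups, we can remove the requirement that the variation come from a rotation.

\begin{lemma}\label{lem:second}
Almost surely, for every variation whose rows lie in $\cD$ and every modification,
\begin{equation}\label{eq:second}
 c\kappa\big(\|\dot a\|^2+\|\dot b'\|^2\big)\le B+\tfrac12\dot a\cdot\dot a'+\tfrac12\dot b\cdot\dot b'-\sum_u\dot a_u\dot b'_{\pi u}+C(\rho^2+|\sigma|\rho).
\end{equation}
\end{lemma}

\begin{proof}
First let $\dot\Delta=O\Delta-\Delta$. All pairs $(a_u,a_u')$ and $(\dot a_u,\dot a'_u)$ with $u\in J$ lie on one line, so $\dot a\cdot a'=a\cdot\dot a'$. Since $O$ preserves $a\cdot a'$, we get $-\dot a\cdot a'=\frac12\dot a\cdot\dot a'$. In the same way, $-\dot b'\cdot b=\frac12\dot b\cdot\dot b'$. So \eqref{eq:second} is \eqref{eq:ineq} in this case.

Both sides of \eqref{eq:second} are continuous in $\dot\Delta$ for the $\ell^2$ norm. It remains to approximate a given variation by rotations. Let $J$ contain the Gaussian ports of the first $m$ groups, with $m$ large, and write the rows in an orthonormal basis of $\cD$. Put $\Sigma=\Delta\T\Delta$ and $\tilde\Sigma=(\Delta+\dot\Delta)\T(\Delta+\dot\Delta)$.

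By de Finetti's theorem, the groups are conditionally i.i.d. Their responses span $\cD$, so $\lambda_{\min}(\Sigma)\to\infty$ as $m\to\infty$. The difference $\tilde\Sigma-\Sigma$ is eventually constant. The matrix $(\Delta+\dot\Delta)\tilde\Sigma^{-1/2}\Sigma^{1/2}$ has Gram matrix $\Sigma$, so it equals $O\Delta$ for some orthogonal $O$. Its distance from $\Delta+\dot\Delta$ is
\[
 \|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F\le\|\Sigma-\tilde\Sigma\|_F\big/\sqrt{\lambda_{\min}(\Sigma)}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We continue to work on $\{\iota=1\}$.

\paragraph{The precisions.}
In each layer, define $\gamma^+$ by $\cD^{\rm in}=\R(1,\gamma^+)$ if $\cD^{\rm in}$ has this form, and put $\gamma^+=\infty$ otherwise. Define $\gamma^-$ by $\cD^{\rm out}=\R(1,-\gamma^-)$ if $\cD^{\rm out}$ has this form. Put $\gamma^-=\infty$ if $\cD^{\rm out}=\R(0,1)$. If $\cD^{\rm out}=\{0\}$, take any finite $\gamma^->\max(2C,-\gamma^+)$. In all cases $r^+$ vanishes on $\cD^{\rm in}$ and $r^-$ vanishes on $\cD^{\rm out}$. Thus for every Gaussian port,
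\begin{equation}\label{eq:cavity}
 r^+(\xi_u)=r^+(\omega_u),\qquad r^-(\tilde\xi_u)=r^-(\omega_u).
\end{equation}

Suppose $\cD^{\rm in}=\R(1,\gamma^+)$ and $\cD^{\rm out}=\R(1,-\gamma^-)$. In \eqref{eq:second}, take $(\dot a,\dot a')=(1,\gamma^+)$ at a port $\te^3$ and $(\dot b,\dot b')=(1,-\gamma^-)$ at the port $\te^4$ of the same group. Then $\rho=0$, and we obtain $c\kappa\le\frac12(\gamma^++\gamma^-)$. In the other cases the sum is positive by construction. So $\gamma^++\gamma^-\ge0$, strictly if $\kappa>0$.

Suppose $\cD^{\rm out}=\R(0,1)$. Take $(\dot b,\dot b')=(0,1)$ at one port. Then \eqref{eq:second} reads $c\kappa\le0$. So $\gamma^-$ is finite if $\kappa>0$.

\paragraph{Condition (SE1).}
Put $m_\ell^\pm=r_\ell^\pm(h_\ell)$. Apply \eqref{eq:cavity} at $\te^1$ and $\te^2$, and use (P1) and (P3). In every group, the sampled rows satisfy
\[
 r^-_\ell(Z_\ell,\Lambda_\ell)-m^-_\ell Z_\ell^0=r^-_\ell(\omega_{\te^1}),\qquad
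 r^+_\ell(P_\ell,\Psi_\ell)-m^+_\ell P_\ell^0=r^+_\ell(\omega_{\te^2}).
\]
Now take empirical laws over the groups. By (P1), those of the sampled rows converge to $\nu$. By (P2), the joint empirical law of the data parts and the cavity fields converges to a product law with Gaussian cavity fields. The forms $r_\ell^\pm$ are the same in all groups, so (SE1) follows.

\paragraph{Conditions (SE2) and (SE4).}
The identities in (SE2) and $\Psi_2=-\fout'(Y,P_2)$ hold for $\nu_N$ and are closed conditions. The second moments on the two sides of a layer agree because both are given by $\Gamma$.

At the port $\te^4$, equation \eqref{eq:cavity} and (P3) give
\[
 r^-(\omega_4)\,r^+(\omega_4)=r^-(\xi_3)\,r^+(\xi_4).
\]
Average over the groups. The left side tends to $r^-Q\,(r^+)\T$ by (P2), where the forms are viewed as row vectors. The right side tends to zero by (P1). Under $\nu$, the residual $(Z,\Lambda)-Z^0h$ is orthogonal to $Z^0$ and has second-moment matrix $Q$, and $G^-$ is its image under $r^-$. Hence $\E[G^-r^+(Z,\Lambda)]=r^-Q\,(r^+)\T=0$.

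\paragraph{Condition (SE3).}
In layer~0, use the first modification and put $t=\tilde w-Z$. With $\dot\Delta=0$ we have $\rho=|t|$, and \eqref{eq:second} gives
\[
 \fin(\tilde w)-\fin(Z)-\Lambda t+Ct^2\ge c\kappa t^2 .
\]
So $\Lambda$ is a subgradient at $Z$. We claim that whenever $\gamma^-$ is finite,
\begin{equation}\label{eq:proxin}
 \fin(\tilde w)-\fin(Z)-\Lambda t+\frac{\gamma^-}2t^2\ge c\kappa t^2 .
\end{equation}
If $\cD^{\rm out}=\{0\}$, this follows from $\gamma^->2C$. Otherwise, add the variation $(\dot b,\dot b')=t(1,-\gamma^-)$ at the port $\te^1$ of the same group. Then $\rho=0$, and \eqref{eq:second} is \eqref{eq:proxin}.

In layer~2, suppose $\gamma^+$ is finite. Use the second modification together with $(\dot a,\dot a')=\sigma(1,\gamma^+)$ at the port $\te^2$ of the same group. Again $\rho=0$, and
\begin{equation}\label{eq:proxout}
 \fout(Y,P+\sigma)-\fout(Y,P)+\Psi\sigma+\frac{\gamma^+}2\sigma^2\ge c\kappa\sigma^2 .
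\end{equation}

These are closed conditions that hold for every sampled row, so they hold almost surely under $\nu$. Since $R_0^-=\gamma_0^-Z_0+\Lambda_0$ and $R_2^+=\gamma_2^+P_2-\Psi_2$, the left sides of \eqref{eq:proxin} and \eqref{eq:proxout} are the increments of the two objectives in (SE3). This proves (SE3), with quadratic growth when $\kappa>0$, and completes part (a).

\paragraph{Parts (b) and (c).}
The formula in (b) is (SE1) and (SE3) at node~0. If $\kappa>0$, quadratic growth gives uniqueness. Adding \eqref{eq:proxin} for two pairs $(Z,R)$ and $(Z',R')$ of minimizer and field gives $(R-R')(Z-Z')\ge2c\kappa(Z-Z')^2$, which is the Lipschitz bound.

Since $\bm s_{\rm ts}$ is bounded, the matrix $\mathbf M_N$ in \eqref{eq:MN} is a $W_2$-continuous function of the empirical law of node~1. Hence $\mathbf M_N\to\mathbf M$ in distribution, and (c) follows from the continuous mapping theorem.\hfill$\square$

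\section{Special Cases}\label{app:special}

\subsection{Convergent Solvers}

\begin{proof}[Proof of Corollary~\ref{cor:solver}]
By Lemma~\ref{lem:fo}, the laws $\nu_N(\w^{(k)})$ and the distances $\|\w^{(k)}-\w^{(k')}\|/\sqrt N$ have deterministic limits $\nu^{(k)}$ and $d_{kk'}$. Since $\liminf\PP(E_N)>0$, condition \eqref{eq:conv} forces $d_{kk'}\to0$ as $k,k'\to\infty$. So $\nu^{(k)}$ converges in $W_2$ to some $\nu$.

Every $\w^{(k)}$ is stable by Lemma~\ref{lem:move}(c). Choose $k_N\to\infty$ so slowly that $\w^{(k_N)}$ is stable, its laws converge in probability to $\nu$, and $1_{E_N}\|\w^{(k_N)}-\w^*\|=o_P(\sqrt N)$. Let $\wh=\w^*$ on $E_N$ and $\wh=\w^{(k_N)}$ elsewhere. Moves preserve the law of the instance, so $\wh$ is stable. Its laws also converge to $\nu$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basin}]
Strong convexity makes $\w^*$ a $(\delta,\kappa)$-wide local minimizer. After iteration $k_0$, continue with
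\[
 \w\mapsto{\rm prox}_{\eta f_1}\big(\w-\eta\nabla\cL_{\rm sm}(\w)\big)
\]
for a small fixed $\eta>0$. This is again a first-order solver. The map fixes $\w^*$ and is a $(1-2\kappa\eta)$-contraction on the ball. Hence \eqref{eq:conv} holds.
\end{proof}

\subsection{Global Minimizers}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Let $\cL'$ and $\wh'$ be the objective and the estimate after a move. By Lemma~\ref{lem:move}(b) and the smoothness of the loss, $\cL'(\wh)-\cL(\wh)=O_P(1)$. By exchangeability, $\cL(\wh')-\cL'(\wh')=O_P(1)$. Therefore
\[
 \cL(\wh')\le\cL'(\wh')+O_P(1)\le\cL'(\wh)+O_P(1)\le\cL(\wh)+O_P(1).
\]
The hypothesis gives $\|\wh'-\wh\|=o_P(\sqrt N)$. Apply Theorem~\ref{thm:main} with $\kappa=0$.
\end{proof}

\subsection{Robust Regression with a Redescending Loss}

Let $y=\ip{\bm x,\w^0}+d$, $\fout(y,t)=\varrho(y-t)$ and $\fin(w)=\alpha|w|$ with $\alpha\ge0$. Suppose that $\varrho\in C^2$, $\varrho'(0)=0$, $|\varrho''|\le K$, and $\varrho''\ge1$ on $[-1,1]$. After rescaling, this includes the Tukey and Cauchy losses. Suppose the entries of $\bm s_{\rm tr}$ lie in $[s_-,s_+]$ with $s_->0$.

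\begin{corollary}
If $\beta$, $\alpha$ and $\E D^2$ are below a positive constant depending only on $K,s_-,s_+$, then with probability tending to one, proximal gradient started at $\w^0$ with a small fixed step converges to a local minimizer. The limit of its empirical laws is a deterministic regular fixed point of the SE.
\end{corollary}

\begin{proof}
Let $\Omega=\{\w:\|\bm y-\X\w\|^2\le\varepsilon N\}$. At a point of $\Omega$, at most $\varepsilon N$ residuals lie outside $[-1,1]$. Let $I$ be their index set and $\X_I$ the corresponding rows. The Hessian of the loss is at least $\X\T\X-(K+1)\X_I\T\X_I$.

Standard Gaussian singular value bounds and a union bound give, with probability tending to one,
\[
 s_{\min}(\mathbf U)\ge\frac{1-2\sqrt\beta}{\sqrt\beta},\qquad
 \max_{|I|\le\varepsilon N}\|\mathbf U_I\|\le\frac{\sqrt\varepsilon+\sqrt\beta+2\sqrt{H(\varepsilon)}}{\sqrt\beta},
\]
where $H$ is the binary entropy. For small $\varepsilon$ and $\beta$, the loss is therefore $s_-^2/(2\beta)$-strongly convex on $\Omega$.

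Put $r=\sqrt\varepsilon/(4s_+)$. If $\E D^2<\varepsilon/4$, then $\Omega$ contains the ball of radius $r\sqrt p$ around $\w^0$. At $\w^0$, the objective has a subgradient of norm at most $\sqrt p\,\big(2s_+K\sqrt{\E D^2}/\beta+\alpha+o(1)\big)$. For small $\E D^2$ and $\alpha$, the minimizer over this ball thus lies within $r\sqrt p/4$ of $\w^0$. Corollary~\ref{cor:basin} and its proof apply to the ball of radius $r\sqrt p/2$ around this minimizer.
\end{proof}

\subsection{Penalties with Discontinuous Proximal Maps}

\begin{corollary}
Let $y=\ip{\bm x,\w^0}+d$ with ${\rm Var}\,D>0$, and let $\fout(y,t)=\frac12(y-t)^2$. Let $\fin(w)=\alpha|w|^q1_{\{w\ne0\}}$ with $\alpha>0$ and $0\le q<1$. Then no first-order solver satisfies the hypotheses of Corollary~\ref{cor:solver} with $\kappa>0$.
\end{corollary}

\begin{proof}
Otherwise there is a regular fixed point. Suppose $\tau_0^->0$, so that $R_0^-$ has a positive density on $\R$. If $\gamma_0^-\le0$, the first objective in (SE3) has no minimizer for $R_0^-\ne0$. If $\gamma_0^->0$, its minimizer jumps as a function of $R_0^-$. Both contradict Theorem~\ref{thm:main}(b). So $\tau_0^-=0$.

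If $\tau_\ell^-=0$, then (SE4) gives $r_\ell^-(P_\ell,\Psi_\ell)=m_\ell^-P_\ell^0$. At a regular fixed point the forms $r_\ell^\pm$ are linearly independent, so $(P_\ell,\Psi_\ell)$ is a linear function of $(P^0_\ell,G_\ell^+)$. For $\ell<2$, conditions (SE1) and (SE2) give
\[
 S_{\ell+1}G^-_{\ell+1}=\Psi_\ell+S_{\ell+1}^2\big(\gamma_{\ell+1}^-P_\ell-m^-_{\ell+1}P^0_\ell\big).
\]
The right side is a function of $(S_{\ell+1},P^0_\ell,G_\ell^+)$, and $G^-_{\ell+1}$ is independent of this triple. Since $S_{\ell+1}\neq0$ with positive probability, $\tau^-_{\ell+1}=0$.

Hence $\tau_2^-=0$, and $D=\Psi_2+P_2-P_2^0$ is a function of $(P_2^0,G_2^+)$. But $D$ is independent of this pair and is not constant.
\end{proof}

\end{document}
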